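# Global Minimization by Sequences of Quadratic Programs in Distributed Control of the Instationary Navier–Stokes Equations on a Square at Small Viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Velocity tracking for the two-dimensional instationary Navier–Stokes equations is studied on the unit square, with an unconstrained $L^2$-control acting on the whole domain. The initial velocity ($C^2$) and the target ($H^1$) may be arbitrarily large. A method is given which, from any starting point, solves $O(\epsilon^{-12})$ quadratic programs of trust-region type in function space. Its output is converted into an exactly feasible pair whose cost is within $O(\epsilon)$ of the *global* minimum, provided that the viscosity satisfies $\nu\le\epsilon^m$. Here $m$ is an absolute constant, which is not computed. This is proved for free-slip walls. For no-slip walls it is proved if the cost contains an enstrophy term whose weight satisfies $\epsilon^{-m}\nu\le\kappa\le\epsilon^m$. In these regimes the optimal value converges, at an algebraic rate, to the value of a concave maximization problem.

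**Key words.** global optimization, line search, Navier–Stokes equations, optimal control, duality, vanishing viscosity.

**AMS subject classification.** 49M37, 49N15, 76D55, 90C26.

## 1 Introduction

This paper deals with the global solution of the nonconvex control problem

$$
(1.1)\qquad\begin{cases}
\text{minimize}\quad J_\kappa(y,u)=\frac12\int_Q\big(|y-z|^2+\kappa|\nabla y|^2+c|u|^2\big)\quad\text{over } u\in L^2(Q)^2\\
\text{subject to}\\
y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in } Q=(0,T)\times\Omega,\\
y(0)=y_0\quad\text{in }\Omega=(0,1)^2,
\end{cases}
$$

where $c>0$ and $\kappa\ge0$. On $\partial\Omega$ we impose either

$$\text{(S)}\quad y\cdot\mathbf n=0,\ \operatorname{curl}y=0,\qquad\text{or}\qquad\text{(N)}\quad y=0 .$$

Hintermüller and Hinze [11] globalize the SQP-method for such problems. They convexify the Hessian of the Lagrangian by scaling the multiplier, and they use the quadratic nonlinearity to obtain the step size in closed form. Under boundedness assumptions, the accumulation points of their method are stationary. Local convergence is treated in [7, 12], and global convergence for the state equation alone in [14]. These results do not compare the computed cost with the global minimum. Sufficient conditions for global optimality in related problems require a small adjoint or a spectral inequality [3, 15], and they say nothing when this fails.

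We show that for small viscosity the global minimum can be approached with polynomially many quadratic programs, whatever the size of the data (Theorem 5.1). The result covers (S), and it covers (N) if $\nu\ll\kappa\ll1$. For (N) with $\kappa=0$ we obtain near-optimality only in comparison with flows of small viscous dissipation. We know of no earlier guarantee of this kind for large data.

We make two changes to the approach of [11]. The energy balance is added as a constraint with its own multiplier. Moreover, the line search mixes the iterates as a statistical ensemble, instead of adding them as functions, which makes the merit function convex. The main work, in Section 4, is to replace an ensemble that satisfies the equations only on average by one flow of almost the same cost.

Several ideas are borrowed. The dual of the Euler equations is due to Brenier [4], and a multiplier for the energy balance appears in the background method [9]. The iteration is a conditional gradient method for a penalty function [10, 21]. Averaged Euler flows can be generated by weak solutions through convex integration [8, 19, 22], but those constructions do not control the force of smooth approximations in $L^2$, which is the cost in (1.1). The flexibility of ideal fluids under $L^2$-small forces was put forward by Shnirelman [18]. A stress is carried by one fast travelling structure in [5], and oscillating correctors in time are used in [2, 6].

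We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, except in pointwise estimates. Let $v^\perp=(-v_2,v_1)$ and

$$H=\{\nabla^\perp\psi:\psi\in H_0^1(\Omega)\},\qquad A[y]=y_t+(y\cdot\nabla)y .$$

The orthogonal projection onto $H$ is denoted by $P$. Sine series show that it is bounded in $H^1$. Elements of $H$ are extended to $\mathbb R^2$ by *reflection*, that is, $\psi$ is made odd in each variable and 2-periodic. Throughout we assume

**(A)** $z\in H^1(Q)^2$, and $y_0\in C^2(\bar\Omega)^2\cap H$ satisfies the boundary condition under consideration.

Replacing $u$ by $Pu$ does not increase the cost, and replacing $z$ by $Pz$ changes it by a constant. We therefore take $u,z\in L^2(H):=L^2(0,T;H)$. We set $X=L^2(H)\times L^2(H)$ and $J=J_0$, and we denote the optimal value of (1.1) by $J^*_{\nu,\kappa}$. The following facts are classical [20]; case (S) reduces to the periodic case by reflection.

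**Proposition 1.1.** For every $u\in L^2(H)$ the state equation has a unique weak solution, and this solution satisfies the energy equality. In case (S) it belongs to $L^2(H^2)\cap H^1(L^2)$, and $\Delta y\in H$ and $((y\cdot\nabla)y,\Delta y)=0$ for almost all $t$.

We also need a cut-off at the walls. Let $d_i=\min(x_i,1-x_i)$. For $\delta\le\frac14$ let $\chi_\delta(x_i)$ be a standard smooth cut-off which is $0$ for $d_i\le\delta$ and $1$ for $d_i\ge2\delta$. For $v=\nabla^\perp\psi\in C^1(\bar\Omega)^2\cap H$ put $v^\delta=\nabla^\perp(\chi_\delta(x_1)\chi_\delta(x_2)\psi)$.

**Proposition 1.2.** With an absolute constant $C$, the following bounds hold pointwise:

$$|v^\delta|\le C|v|_{L^\infty},\qquad \delta|\nabla v^\delta|+d_i^{-1}|v^\delta_i|+d_i|\partial_iv^\delta|\le C|v|_{C^1}\quad(i=1,2).$$

The same bounds hold for $v$. In particular, the convective term formed from any two such fields is bounded uniformly in $\delta$.

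*Proof.* Since $\psi=0$ on $\partial\Omega$, we have $|\psi|\le\min(d_1,d_2)|v|_{L^\infty}$. Up to the factor $C|v|_{C^1}$, we also have $|\psi|\le d_1d_2$, $|\partial_2\psi|\le d_1$ and $|\partial_1\psi|\le d_2$. Now apply the product rule. □

## 2 Optimality conditions

In this section we introduce the Lagrangian which will certify global optimality.

### 2.1 The extended Lagrangian

Let $Z$ be the Hilbert space of all $\Lambda=(\lambda,\eta)\in H^3(Q)^2\times H^2(0,T)$ with $\lambda(t)\in H$, $\lambda(T)=0$ and $\eta(T)=0$. It embeds into $C^1(\bar Q)^2\times C^1[0,T]$. For $x=(y,u)\in X$ define $e(x)\in Z$ by

$$
(2.1)\qquad\begin{aligned}(e(x),\Lambda)_Z={}&-(y_0,\lambda(0))-\int_0^T\big[(y,\lambda_t)+(y\otimes y,\nabla\lambda)+(u,\lambda)\big]dt\\&-\tfrac12|y_0|^2\eta(0)-\int_0^T\big[\tfrac12|y|^2\dot\eta+(u,y)\eta\big]dt .\end{aligned}
$$

Thus $e(x)=0$ means that $y$ is a weak solution of the Euler equations with force $u$ which satisfies the energy balance. The map $e$ is quadratic and bounded on bounded sets. Set

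$$L(x,\Lambda)=J(x)+(e(x),\Lambda)_Z,\qquad J^*=\inf\{J(x):e(x)=0\}.$$

The time-independent pair $x^\circ=(y_0,P(y_0\cdot\nabla)y_0)$ satisfies $e(x^\circ)=0$. Every $\Lambda$ gives a lower bound $\inf_XL(\cdot,\Lambda)\le J^*$. We shall see that these bounds are sharp. Without $\eta$ they are not.

**Lemma 2.1.** If $z=0$ and $c=T^2$, then $J^*\ge T|y_0|^2/4$, whereas $\inf_XL(\cdot,(\lambda,0))\le|y_0|$ for all $\lambda$.

*Proof.* If $e(x)=0$, then $|y_0|\le|y(t)|+\int_0^T|u|$. Squaring and integrating gives the first claim.

If $L(\cdot,(\lambda,0))$ is bounded below, then $\int_Q(|y|^2-2y\cdot(\nabla\lambda)y)\ge0$ on $L^2(H)$. Localized plane waves of high frequency show that $\tau\cdot(\nabla\lambda)\tau\le\frac12$ for all unit vectors $\tau$. As $\nabla\lambda$ is trace free, reflection and integration by parts give $2|\nabla\lambda|^2=|\nabla\lambda+\nabla\lambda^{\mathsf T}|^2\le2$. Hence $|\lambda(0)|\le1$ and $L(0,(\lambda,0))\le|y_0|$. □

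### 2.2 Viscous flows

The next lemma transfers lower bounds to problem (1.1). Part (ii) is Kato's boundary layer argument [13].

**Lemma 2.2.** Let $(y,u)$ satisfy the state equation in (1.1), with $\nu\le\frac14$.

(i) In case (S), the pair $x'=(y,PA[y])$ satisfies $e(x')=0$ and $J(x')\le J(y,u)+\frac c2\nu|\nabla y_0|^2$.

(ii) In case (N), put $\mathcal D=\nu\int_Q|\nabla y|^2$. Then $|e(y,u)|_Z\le C(\nu^{1/2}+\mathcal D^{1/2}+\mathcal D)$, where $C$ depends only on $T,c,y_0,z$ and a bound for $J(y,u)$.

*Proof.* (i) The regularity of $y$ gives $e(x')=0$. By Proposition 1.1,

$$|u|^2=|PA[y]|^2+\nu^2|\Delta y|^2+\nu\tfrac d{dt}|\nabla y|^2 .$$

Integrate this identity in time.

(ii) Let $|\Lambda|_Z\le1$. Testing the equation with the cut-off field $\lambda^\nu$ and using the energy equality, we find

$$(e(y,u),\Lambda)_Z=(e(y,u),(\lambda-\lambda^\nu,0))_Z-\nu\int_0^T\big[(\nabla y,\nabla\lambda^\nu)+\eta|\nabla y|^2\big]dt .$$

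The field $\lambda-\lambda^\nu$ is supported in a strip of width $2\nu$. There, the field and its time derivative are bounded by $C$, and its gradient by $C/\nu$. By Poincaré's inequality in the strip, the first term is at most $C(\nu^{1/2}+\mathcal D)$. Since $|\nabla\lambda^\nu|\le C\nu^{-1/2}$ in $L^2$, the second is at most $C(\mathcal D^{1/2}+\mathcal D)$. □

## 3 Globalization

Let $x^0\in X$ be arbitrary, and put

$$\bar J=1+\max\{J(x^0),J(x^\circ)\},\qquad\mathcal B=\{x\in X:J(x)\le\bar J\}.$$

Fix $0<\epsilon\le\epsilon_0:=\min\{\frac12,\frac T2\}$. From now on $C$ denotes constants which depend only on $T,c,y_0,z$ and $\bar J$.

### 3.1 Positive definiteness

The subproblem of our method is the quadratic program

$$(3.1)\qquad\text{minimize}\quad L(x,\Lambda)\quad\text{over}\quad x\in\mathcal B .$$

It contains no derivatives of $y$ or $u$. It need not be convex, but as a trust-region problem it can be solved globally [16]. We recall how, because the procedure uses the same scaling of the multiplier as [11].

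Write $v=x-(z,0)$ and norm $X$ so that $J(x)=\frac12\|v\|^2$. Then

$$(e(x),\Lambda)_Z=\tfrac12\langle Kv,v\rangle+\langle f,v\rangle+\text{const},$$

with $K$ bounded and self-adjoint. Let $k_0=\max\{1,-\inf\operatorname{spec}K\}$ and $\gamma_0=(k_0+\epsilon/(8\bar J))^{-1}$. For $0<\gamma\le\gamma_0$ the Hessian $I+\gamma K$ of $L(\cdot,\gamma\Lambda)$ is positive definite. Denote the minimizer of this function by $v_\gamma$.

**Lemma 3.1.** The following choice solves (3.1) up to an error $\epsilon$ in the value.

(i) If $\|v_{\gamma_0}\|^2\ge2\bar J$, take $v_\gamma$, where $\gamma\le\gamma_0$ is such that $\|v_\gamma\|^2=2\bar J$.

(ii) Otherwise, if $k_0=1$, take $v_{\gamma_0}$.

(iii) Otherwise, move from $v_{\gamma_0}$ to $\partial\mathcal B$ along a unit vector $d$ with $\langle Kd,d\rangle\le-k_0+\epsilon/(8\bar J)$.

*Proof.* In (i) such a $\gamma$ exists, since $v_\gamma$ is continuous in $\gamma$ and tends to $0$ as $\gamma\to0$. For a suitable constant $L_\gamma$,

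$$L(x,\Lambda)=L_\gamma+\tfrac12\langle(\gamma^{-1}+K)(v-v_\gamma),v-v_\gamma\rangle+(\gamma^{-1}-1)(\bar J-J(x)).$$

The last two terms are nonnegative on $\mathcal B$. In the three cases their sum is at most $0$, $\epsilon/8$ and $\epsilon$, respectively. □

### 3.2 Line search

An *ensemble* $\mathcal E$ is a probability measure on $\mathcal B$ with finite support. We write $J(\mathcal E)$, $e(\mathcal E)$ and $L(\mathcal E,\Lambda)$ for the averages of these functions with respect to $\mathcal E$. The merit function

$$\phi(\mathcal E)=J(\mathcal E)+\tfrac\mu2|e(\mathcal E)|_Z^2,\qquad\mu=\epsilon^{-11},$$

is convex and quadratic in $\mathcal E$. Hence the exact step size is explicit.

**Algorithm 3.1.**

1. Let $\mathcal E^0$ be the point mass at $x^0$, and set $n=0$.
2. Repeat:

   a.) Put $\Lambda^n=\mu\,e(\mathcal E^n)$. Compute $\tilde x^n\in\mathcal B$ which solves (3.1) for $\Lambda=\Lambda^n$ up to an error $\epsilon$.

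   b.) Put $\theta^n=L(\mathcal E^n,\Lambda^n)-L(\tilde x^n,\Lambda^n)$. If $\theta^n\le\epsilon$, stop.

   c.) Put $\alpha^n=\min\{1,\ \theta^n/(\mu|e(\tilde x^n)-e(\mathcal E^n)|_Z^2)\}$ and $\mathcal E^{n+1}=(1-\alpha^n)\mathcal E^n+\alpha^n\delta_{\tilde x^n}$. Increase $n$ by one.

**Lemma 3.2.** Algorithm 3.1 stops after at most $C\epsilon^{-12}$ iterations. The final ensemble $\mathcal E$ and multiplier $\Lambda$ satisfy

$$(3.2)\qquad|e(\mathcal E)|_Z\le C\epsilon^{11/2},\qquad\inf_{\mathcal B}L(\cdot,\Lambda)\ge J(\mathcal E)-2\epsilon,$$

$$(3.3)\qquad J(x)\ge J(\mathcal E)-2\epsilon-C\epsilon^{-6}|e(x)|_Z\quad\text{for all }x\in X .$$

*Proof.* A step of size $\alpha$ changes $\phi$ by exactly

$$-\alpha\theta^n+\tfrac\mu2\alpha^2|e(\tilde x^n)-e(\mathcal E^n)|_Z^2 .$$

Since $e$ is bounded on $\mathcal B$ and $\theta^n\le C\mu$, step c.) lowers $\phi$ by at least $(\theta^n)^2/(C\mu)$.

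Let $h_n=\phi(\mathcal E^n)-\inf\phi+\epsilon$. Convexity gives $h_n\le\theta^n+2\epsilon$, which is at most $3\theta^n$ before termination. Therefore $h_{n+1}\le h_n-h_n^2/(C\mu)$. It follows that $\epsilon\le h_n\le C\mu/n$, which bounds $n$.

At termination we have

$$\inf_{\mathcal B}L(\cdot,\Lambda)\ge J(\mathcal E)+\mu|e(\mathcal E)|_Z^2-2\epsilon .$$

Inserting $x^\circ$ yields (3.2) and $|\Lambda|_Z\le C\mu^{1/2}$. This proves (3.3) on $\mathcal B$. Outside $\mathcal B$ we have $J(x)>\bar J\ge J(\mathcal E)$. □

## 4 Restoration of feasibility

The members of $\mathcal E$ need not solve any equation. We now replace them by a single flow.

All objects in this section depend on $\epsilon$. A quantity is *tame* if it is bounded by $C\epsilon^{-j}$ with an absolute exponent $j$. A positive number is *tamely small* if its reciprocal is tame. A field is tame if each of its spatial derivatives, including the field itself, has a tame supremum norm and a tame Lipschitz constant in time. The constants may depend on the order of the derivative; only finitely many orders are used.

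**Theorem 4.1.** Let $\mathcal E$ be an ensemble with $|e(\mathcal E)|_Z\le C\epsilon^{11/2}$. Then there is a solenoidal field $y^\epsilon$, with tame norm in $W^{1,\infty}(0,T;C^2(\bar\Omega))$, such that $y^\epsilon(0)=y_0$, $y^\epsilon(t)$ is a scalar multiple of $y_0$ near $\partial\Omega$, and

$$J(y^\epsilon,PA[y^\epsilon])\le J(\mathcal E)+C\epsilon .$$

The proof first reduces $\mathcal E$ to a mean flow and a covariance. The covariance is then represented by a long closed curve, along which we send a thin and fast jet. The large centripetal force on the jet is a pressure gradient up to a bounded remainder, and that remainder can be replaced by its time average.

### 4.1 Mean flow and covariance

**Lemma 4.1.** There are smooth tame fields $b$ and $R$ on $\bar Q$ with the following properties. Both vanish in a boundary strip of tamely small width, $b$ is solenoidal, and $R$ is symmetric and positive semi-definite. The quantities

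$$(4.1)\qquad r=\Big(\int_\Omega\operatorname{tr}R\Big)^{1/2},\qquad\bar u=P(A[b]+\operatorname{div}R),\qquad g=\dot r+r^{-1}(R,\nabla b)$$

satisfy $r\ge\epsilon/2$, $r(0)\le C\epsilon$ and

$$(4.2)\qquad\frac12\int_0^T\big(|b-z|^2+r^2+c|\bar u|^2+cg^2\big)dt\le J(\mathcal E)+C\epsilon .$$

Moreover, the field $v$ which passes linearly from $y_0$ to $b(0)$ in time $\epsilon$ satisfies $|v|+|A[v]|\le C$.

*Proof.* Extend each member of $\mathcal E$ by $x^\circ$ for $t<0$, and by reflection in space. Take nonnegative mollifiers at scale $\epsilon$: $\omega_1(t)$ supported in $(0,\epsilon)$, and $\omega_2$ even in $x_1$ and in $x_2$. Let $\mathbb A$ denote averaging over $\mathcal E$ followed by convolution with $\omega_1\omega_2$. To begin with, put

$$b=\mathbb Ay,\qquad R=\mathbb A(y\otimes y)-b\otimes b+\tfrac12\epsilon^2I .$$

These fields are tame, and $R\ge\frac12\epsilon^2I$. By parity, $b\cdot\mathbf n=0$ and $R_{12}=0$ on $\partial\Omega$. The reflected $y_0$ is Lipschitz and $b(0)=\omega_2*y_0$. This gives the claims on $r(0)$ and $v$.

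In (2.1) take $\lambda=\omega_1(t-\cdot)\,\omega_2*\varphi$ with $\varphi\in H$, and then take $\eta=\omega_1(t-\cdot)$. Their norms are at most $C\epsilon^{-7/2}|\varphi|$ and $C\epsilon^{-5/2}$. Hence, for every $t\in[0,T]$,

$$|\bar u-\mathbb Au|\le C\epsilon^2,\qquad\Big|\tfrac12\tfrac d{dt}(|b|^2+r^2)-\int_\Omega\mathbb A(u\cdot y)\Big|\le C\epsilon^3 .$$

By (4.1) we have $\frac12\frac d{dt}(|b|^2+r^2)=(\bar u,b)+rg$. Up to an error $C\epsilon^2(1+|b|)$, the product $rg$ is therefore the covariance $\int_\Omega(\mathbb A(u\cdot y)-\mathbb Au\cdot b)$. The Cauchy–Schwarz inequality and $r\ge\epsilon$ yield

$$|g|\le\Big(\int_\Omega\big(\mathbb A|u|^2-|\mathbb Au|^2\big)\Big)^{1/2}+C\epsilon(1+|b|).$$

Consequently $\int_0^T(|b|^2+r^2+c|\bar u|^2+cg^2)dt$ exceeds the ensemble average of $\int_Q(|y|^2+c|u|^2)$ by at most $C\epsilon$.

It remains to treat the term $(b,z)$. Use (2.1) with a nonincreasing $\eta$ which equals $1$ on $[0,T-2\epsilon]$, has $-\dot\eta\ge1/(2\epsilon)$ on $[T-\epsilon,T]$, and satisfies $|\eta|_{H^2}\le C\epsilon^{-3/2}$. This shows that the ensemble average of $\int_{T-\epsilon}^T|y|^2dt$ is at most $C\epsilon$. Now move the mollifiers onto $z\in H^1(Q)^2$. We find that $\int_0^T(b,z)dt$ differs from the average of $\int_0^T(y,z)dt$ by at most $C\epsilon$. This proves (4.2).

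Finally we cut off. For $\chi=\chi_\delta(x_1)$,

$$\operatorname{div}((\chi-1)R)=\nabla((\chi-1)R_{11})+(\chi-1)(\operatorname{div}R-\nabla R_{11})+(0,\chi'R_{12})^{\mathsf T}.$$

Since $R_{12}=0$ on $\partial\Omega$, the last two terms have a tame bound independent of $\delta$. Their support has area at most $4\delta$. For a suitable tamely small $\delta$, replacing $R$ by $\chi R$ thus changes each of $\bar u$, $r$ and $g$ by at most $\epsilon/4$. Repeat this in $x_2$ with a smaller width.

Then replace $b$ by $b^\delta$, with $\delta$ smaller still, so that $b$ is unchanged on the support of $R$. By Proposition 1.2, the fields $b$, $A[b]$, $v$ and $A[v]$ change in $L^2$ by a tame multiple of $\delta^{1/2}$. We make this at most $\epsilon$. □

### 4.2 Closed curves

Our curves are smooth immersions into $\Omega$. They may cross or retrace themselves. We write $\tau$ for the unit tangent and $k$ for the curvature, so that $\tau_s=k\tau^\perp$ in arclength. A curve is tame if its arclength derivatives and its reciprocal distance from $\partial\Omega$ are tame. A *loop* is a closed tame curve of tame length.

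Two tame arcs can always be joined into one tame curve by a connecting piece of tame length. To do so, blend each arc into its tangent line, join the two segments by a polygon with turning angles at most $\pi/2$, and round the corners.

For a loop $\mathcal C$ of length $|\mathcal C|$ and smooth $\varphi=\nabla^\perp\psi\in H$, two integrations by parts give

$$(4.3)\qquad(F_{\mathcal C},\varphi):=-\frac1{|\mathcal C|}\oint_{\mathcal C}\tau\cdot(\nabla\varphi)\tau\,ds=-\frac1{|\mathcal C|}\oint_{\mathcal C}k_s\,\psi\,ds .$$

By the trace theorem, this defines an element $F_{\mathcal C}\in H$ of tame norm. For a circle, $F_{\mathcal C}=0$.

**Lemma 4.2.** Let $M=R/r^2$, and let $\epsilon_1$ be tamely small. For every $t\in[0,T]$ there is a loop $\mathcal C$ with $|F_{\mathcal C}-P\operatorname{div}M(t)|\le\epsilon_1$. Its tame bounds are uniform in $t$.

*Proof.* We have $M\ge0$ and $\int_\Omega\operatorname{tr}M=1$. The spectral decomposition of $M$ therefore provides a random point $\mathsf x$ and a random unit vector $\mathsf t$ such that

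$$\mathbb E[\mathsf t\cdot S(\mathsf x)\mathsf t]=(M,S)$$

for all continuous matrix fields $S$. Take the ellipse with center $\mathsf x$, semi-axis $\delta^4$ along $\mathsf t$, and semi-axis $\delta^8$ across. The mean of $\tau\cdot S\tau$ over this ellipse differs from $\mathsf t\cdot S(\mathsf x)\mathsf t$ by at most $C\delta^4|S|_{C^1}$.

Translate the ellipse by an independent random vector whose density is a mollifier $\omega$ at scale $\delta$, and call the result $\mathcal C'$. With $S=\nabla(\omega*\varphi)$ we have $|S|_{C^1}\le C\delta^{-3}|\varphi|$. It follows that

$$|\mathbb EF_{\mathcal C'}-P\operatorname{div}M|\le C\delta(1+|M|_{C^2}).$$

Choose $\delta$ tamely small, so that this is at most $\epsilon_1/3$ and the ellipses keep a tamely small distance from $\partial\Omega$.

The mean of $N_1$ independent copies of $F_{\mathcal C'}$ has variance at most $\sup|F_{\mathcal C'}|^2/N_1$. Hence there is a tame number of these ellipses whose mean force is within $\epsilon_1/3$ of $\mathbb EF_{\mathcal C'}$. They all have the same length. Join them cyclically, and run $N_2$ times around each. By the last expression in (4.3), the connecting pieces cause an error which is a tame multiple of $1/N_2$. A tame $N_2$ makes it at most $\epsilon_1/3$. □

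### 4.3 The jet

On $[-\epsilon,0)$ put

$$b=b(0),\qquad M=0,\qquad r(t)=(1+t/\epsilon)\,r(0),\qquad\bar u=PA[b],\qquad g=\dot r .$$

On this interval $|\bar u|+|g|\le C$. On all of $[-\epsilon,T]$ we then have

$$(4.4)\qquad\bar u=PA[b]+r^2P\operatorname{div}M,\qquad g=\dot r-r\,(P\operatorname{div}M,b).$$

Extend $z$ evenly to negative times.

**Lemma 4.3.** There is a tame solenoidal field $\tilde y$ on $[-\epsilon,T]$, compactly supported in $\Omega$, such that $\tilde y(-\epsilon)=b(0)$ and, for almost all $t$,

$$(4.5)\qquad\begin{aligned}|PA[\tilde y]|&\le(|\bar u|^2+g^2)^{1/2}+C\epsilon,\\ |\tilde y-z|&\le(|b-z|^2+r^2)^{1/2}+C\epsilon\,(1+|z|_{H^1(\Omega)}).\end{aligned}$$

*Proof.* Fix a tamely small $\epsilon_1$ with $\epsilon_1(r^2+r|b|)\le\epsilon$. The construction uses a length $\ell$, a frequency $N$, a time step $\Delta t$, a width $\delta'$ and a speed $a$. They are chosen in this order in Step 5. The symbol $O(\cdot)$ hides tame constants which do not depend on $a$.

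*Step 1: the track.* Take a uniform grid $t_j=j\Delta t$ on $[0,T]$ with $\Delta t\,|\nabla b|_{L^\infty}\le1$. For $t\in[t_j,t_{j+1}]$ let $\Phi(t)$ be the flow map of $b$ from time $t_j$ to time $t$. It changes lengths, and distances from $\partial\Omega$, by at most a factor $3$. Its higher derivatives are tame.

Let $\mathcal C_j$ be the loop of Lemma 4.2 for $M(t_j)$. Put $\mathcal C(t)=\Phi(t)\mathcal C_j$ and $F(t)=F_{\mathcal C(t)}$. For $t<0$ let $\mathcal C(t)$ be a fixed tame circle in the interior of the strip where $b=0$. Then $F(t)=0$ for $t<0$.

A marker travels along a track. For $t<0$ the track is the circle. Suppose that at time $t_j$ the marker lies on the preceding loop $\mathcal C(t_j-)$, together with the arc of length $1$ on either side of it. We then choose a new unit speed track $\Sigma:\mathbb R\to\Omega$ with the marker at $s=0$. For $s\le1$ it follows $\mathcal C(t_j-)$. It continues along a connecting piece, and afterwards it winds around $\mathcal C_j$ forever. At time $t\in[t_j,t_{j+1}]$ the track is $\Phi(t)\Sigma$, with line element $l(t,s)\,ds$. The tame bounds of these tracks do not depend on $j$, $\Delta t$ or $a$.

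For a matrix field $S$ let $[S]=\tau\cdot S\tau$ along the track, and let $\overline{[S]}(t)$ be its arclength mean over $\mathcal C(t)$. Put $\beta=[\nabla b]$. By (4.3), $\bar\beta=-(F,b)$. The position $s_0(t)$ of the marker and a continuous amplitude $q(t)$ are defined by

$$(4.6)\qquad l(t,s_0)\,\dot s_0=aq,\qquad\dot q=\dot r-q\big(\beta(t,s_0)-\bar\beta(t)\big),\qquad q(-\epsilon)=0 .$$

Let $\Gamma(t,\sigma)=\Phi(t)\Sigma(s(t,\sigma))$, $|\sigma|\le1$, be the point of the track at signed arclength $\sigma$ from the marker. Then

$$(4.7)\qquad\Gamma_t=b(t,\Gamma)+V\tau,\qquad V=l\,s_t=aq-\int_0^\sigma\beta\,d\sigma' .$$

The last equality follows from $0=\tau\cdot\Gamma_{t\sigma}=\beta+V_\sigma$. Both $\Gamma$ and $\Gamma_t$ are continuous at the grid points.

For tame $S$ consider $G(t,s)=\int_0^s([S]-\overline{[S]})\,l\,ds'$. Beyond the connecting piece it is periodic in $s$. Hence $G$ and $G_t$ are $O(1)$ for $s\ge-3$. Moreover,

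$$\tfrac d{dt}G(t,s(t,\sigma))=G_t+V\big([S]-\overline{[S]}\big).$$

Integrating, and summing over the grid intervals, we obtain

$$(4.8)\qquad\int_{-\epsilon}^tq\,\big([S]|_{\Gamma(t',\sigma)}-\overline{[S]}\big)\,dt'=O(a^{-1})\qquad(|\sigma|\le1).$$

This holds as long as $q\ge0$ and the above supposition was met at all earlier grid points.

With $S=\nabla b$ and $\sigma=0$, (4.6) and (4.8) give

$$(4.9)\qquad q=r+O(a^{-1}).$$

For $t\le0$ we have $q=r$ exactly. For large tame $a$, (4.9) implies $q\ge\epsilon/4$ for $t\ge0$. On each grid interval $s_0$ then advances by at least $a\epsilon\Delta t/12$, so the whole arc $\Gamma$ clears the connecting piece. By continuity and induction, (4.8) and (4.9) hold up to $t=T$. Since $\dot q=O(1)$, an integration by parts shows that (4.8) remains true with the weight $q^2$ in place of $q$.

*Step 2: the velocity field.* Define the moving chart

$$\Xi(t,\sigma,\rho)=\Gamma+\vartheta\,\tau^\perp,\qquad\vartheta=\frac{2\rho}{1+\sqrt{1-2k\rho}} .$$

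Since $\vartheta-k\vartheta^2/2=\rho$, its Jacobian determinant $(1-k\vartheta)\vartheta_\rho$ equals $1$. For a sufficiently small, tamely small $\ell$, it embeds $(-3\ell,3\ell)^2$ into $\Omega$. For $t\le0$ its image then lies in the strip where $b=0$. Differentiating (4.7) shows that

$$(4.10)\qquad\partial_t^i\Xi=O(a^i)\quad(i=0,1,2),$$

and the same holds for all derivatives of these fields in $(\sigma,\rho)$.

Seen from the chart, $b$ becomes $\hat b=(D\Xi)^{-1}(b\circ\Xi-\Xi_t)$. This field is solenoidal, and by (4.7) it is tangent to $\{\rho=0\}$. Hence $\hat b=\nabla^\perp(\rho U)$, where $U=O(a)$ and $U_t=O(a^2)$, together with their spatial derivatives.

Put $\delta=a^{-6}$, and choose the following smooth functions:

- a tame $h\ge0$, supported in $(-\ell,\ell)$, with $\int h=1$;
- a tame cut-off $\chi$, supported in $(-3\ell,3\ell)^2$ and equal to $1$ on $(-2\ell,2\ell)^2$;
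- $\Theta(\rho)=\delta\,\Theta_1(\rho/\delta)$, where $\Theta_1$ is fixed and $\Theta_1(\rho)=\max(\rho,0)$ for $|\rho|\ge1$.

Define

$$\zeta=\rho-a^{-2}h(\sigma)-2\delta,\qquad W=\big(\Theta(\rho)-\Theta(\zeta)\big)\chi,$$

$$y=b+w,\qquad w=-\nabla^\perp\big[(UW)\circ\Xi^{-1}\big].$$

The field $y$ is solenoidal and compactly supported. It is smooth in space and Lipschitz in time. Its stream function relative to the chart is $\hat\psi=(\rho-W)U$. At $t=-\epsilon$ we have $q=0$, and $b=0$ on the chart. So $U=0$ and $y(-\epsilon)=b(0)$.

*Step 3: the acceleration.* Introduce the pressure $p=[(\tau^\perp\cdot\Gamma_{tt})W]\circ\Xi^{-1}$. For $\rho<-\delta$, and outside the chart, $w$ and $p$ vanish. Three regions remain.

(a) *The core* $\mathcal N=\{\delta<\rho<a^{-2}h+\delta\}$ has area $a^{-2}$. Here $W=\rho$, so the fluid is at rest in the chart. By (4.7) and (4.10),

$$w=aq\,\tau+O(1),\qquad A[y]=\Xi_{tt}=\Gamma_{tt}+O(1),\qquad\nabla p=(\tau^\perp\cdot\Gamma_{tt})\tau^\perp+O(1).$$

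At fixed $\sigma$ we have $\beta_t=O(a)$. Thus (4.6) and (4.7) give

$$(4.11)\qquad\tau\cdot\Gamma_{tt}=aq\beta+a\dot q-\int_0^\sigma\beta_t\,d\sigma'+O(1)=a(\dot r+q\bar\beta)+O(a|\sigma|+1).$$

(b) *The shear layers* $\{|\rho|\le\delta\}$ and $\{|\zeta|\le\delta\}$ have area $O(\delta)$. In the first, $\rho-W=\rho-\Theta(\rho)\chi$. In the second, $h$ vanishes wherever $\chi\ne1$, so that

$$\rho-W=(\zeta+2\delta)(1-\chi)+\Theta(\zeta)\chi .$$

Use the area-preserving coordinates $(\sigma,\upsilon)$, with $\upsilon=\rho$ in the first layer and $\upsilon=\zeta$ in the second. In both layers,

$$\partial_t^i\partial_\sigma^j\partial_\upsilon^n\hat\psi=O(a^{1+i}\delta^{1-n})\qquad(i\le1).$$

Let $\hat y=\nabla^\perp\hat\psi$. In $(\hat y\cdot\nabla)\hat y$ the large factor $\hat\psi_{\upsilon\upsilon}$ occurs only in the product $\hat\psi_\sigma\hat\psi_{\upsilon\upsilon}=O(a^2)$. Hence $\hat y=O(a)$ and $A[\hat y]=O(a^2)$. The chain rule along particle paths reads

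$$(4.12)\qquad A[y]\circ\Xi=\Xi_{tt}+2D\Xi_t\,\hat y+D^2\Xi(\hat y,\hat y)+D\Xi\,A[\hat y].$$

It gives $A[y]=O(a^2)$. Also $\nabla p=O(a^2)$ and $w=O(a)$. The $L^2$-norms of $A[y]$ and $\nabla p$ on the layers are therefore $O(a^2\delta^{1/2})=O(a^{-1})$.

(c) *In the outer region* $\{\zeta>\delta\}$ we have $W=(a^{-2}h+2\delta)\chi$. Hence $w=O(a^{-1})$, $w_t=O(1)$ and $\nabla p=O(1)$, together with their spatial derivatives.

Let $f_0=(\tau\cdot\Gamma_{tt})\tau$ on the core, and let $f_1=A[y]-A[b]-\nabla p$ on the outer region. Extend both by zero. We have shown that

$$(4.13)\qquad A[y]=A[b]+\nabla p+f_0+f_1+O(a^{-1})\quad\text{in }L^2(\Omega),$$

and that $f_1=O(1)$ in $L^\infty\cap BV$. The same bounds give

$$(4.14)\qquad\begin{gathered}|w|^2=r^2+O(a^{-1}),\qquad|y|_{L^4}^2+|A[y]|=O(a),\\|w|_{L^1}+|f_0|_{L^1}=O(a^{-1}),\qquad|w|_{L^{4/3}}+|f_0|_{L^{4/3}}=O(a^{-1/2}).\end{gathered}$$

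*Step 4: removal of the oscillating force.* Let $\Pi$ be the orthogonal projection onto the span of the fields $\nabla^\perp(\sin i\pi x_1\,\sin j\pi x_2)$, $1\le i,j\le N$. If $\varphi$ is one of these fields, then

$$(A[y]-A[b],\varphi)=\tfrac d{dt}(w,\varphi)-(b\otimes w+w\otimes b+w\otimes w,\nabla\varphi).$$

By Step 3,

$$(w\otimes w,\nabla\varphi)=q^2\int h(\sigma)\,[\nabla\varphi]|_{\Gamma(t,\sigma)}\,d\sigma+O(a^{-1}).$$

Integrate in time, and use (4.8) with weight $q^2$, together with (4.9), (4.13) and (4.14). Since $\overline{[\nabla\varphi]}=-(F,\varphi)$, we obtain

$$\int_{-\epsilon}^t(f_1-r^2F,\varphi)\,dt'=O(a^{-1}).$$

Let $d=(\Pi(f_1-r^2F))^{\delta'}$, with the cut-off of Proposition 1.2, and let $d_1(t)=\int_{-\epsilon}^td$. In every spatial $C^j$-norm, $d=O(1)$ and $d_1=O(a^{-1})$. Solve

$$\xi_{tt}+2\sqrt a\,\xi_t+a\,\xi=-d,\qquad\xi(-\epsilon)=\xi_t(-\epsilon)=0 .$$

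With $E(t)=t\exp(-\sqrt a\,t)$ for $t\ge0$, we have $\xi=-E'*d_1$ and $\xi_t=-d_1-E''*d_1$. Since $|E'|_{L^1}\le a^{-1/2}$ and $|E''|_{L^1}\le2$, it follows that

$$\xi=O(a^{-3/2}),\qquad\xi_t=O(a^{-1}),\qquad\xi_{tt}=-d+O(a^{-1/2}).$$

For each $t$ let $\Psi(t,\cdot)$ be the time-one map of the autonomous field $\xi(t,\cdot)$. It preserves area and equals the identity near $\partial\Omega$. For large $a$ we have $|\nabla\xi|_{L^\infty}\le1$. The variational equations then give, in every $C^j$-norm,

$$\Psi-\mathrm{id}=O(a^{-3/2}),\qquad\Psi_t=O(a^{-1}),\qquad\Psi_{tt}=-d+O(a^{-1/2}).$$

Define $\tilde y$ by $\tilde y\circ\Psi=\Psi_t+D\Psi\,y$. This field is solenoidal and compactly supported, and $\tilde y(-\epsilon)=b(0)$. The chain rule (4.12), now applied to $\Psi$, and (4.14) yield

$$A[\tilde y]\circ\Psi=A[y]-d+O(a^{-1/2})\quad\text{in }L^2(\Omega).$$

Write $A[y]-d=P(A[y]-d)+\nabla p'$. Since $|\nabla p'|=O(a)$, we have

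$$(\nabla p')\circ\Psi^{-1}=\nabla(p'\circ\Psi^{-1})+O(a^{-1/2})\quad\text{in }L^2(\Omega).$$

Composition with $\Psi$ preserves $L^2$-norms. Therefore

$$(4.15)\qquad|PA[\tilde y]|\le|P(A[y]-d)|+O(a^{-1/2}).$$

*Step 5: choice of the parameters.* By (4.4) and (4.13),

$$(4.16)\qquad\begin{aligned}P(A[y]-d)={}&\bar u+Pf_0+(P-\Pi)(f_1-r^2\operatorname{div}M)+r^2\Pi(F-P\operatorname{div}M)\\&+\big(\Pi(f_1-r^2F)-d\big)+O(a^{-1}).\end{aligned}$$

The constant in (4.11) depends only on $b$, $r$ and the bounds for the track. We first choose $\ell$ so that

$$|f_0|\le|\dot r+r\bar\beta|+\epsilon+O(a^{-1}).$$

The bound for $f_1$ in $L^\infty\cap BV$ depends on $\ell$, but not on $N$, $\Delta t$ or $\delta'$. Functions in this class have an $L^2$-modulus of continuity of order $\frac12$. Their Fourier tails are thus of order $N^{-1/2}$. Choose $N$ so that the third term in (4.16) is at most $\epsilon$.

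By the first expression in (4.3), $|(F(t)-F_{\mathcal C_j},\varphi)|$ is at most a tame multiple of $\Delta t\,|\varphi|_{C^2}$ on $[t_j,t_{j+1})$. Also, $M$ is tame on $[0,T]$. In view of the choice of $\epsilon_1$, we can choose $\Delta t$ so that the fourth term in (4.16) is at most $2\epsilon$ and $|\dot r+r\bar\beta-g|\le2\epsilon$. For $t<0$ both quantities vanish.

Next choose $\delta'$ so that the fifth term in (4.16) is at most $\epsilon$. This is possible by Proposition 1.2. The numbers $1/\ell$, $N$, $1/\Delta t$ and $1/\delta'$ are all tame.

The field $\bar u$ has tame norm in $H^1\subset L^4$, so (4.14) gives $(\bar u,f_0)=O(a^{-1/2})$. From (4.15) and (4.16) we now obtain

$$|PA[\tilde y]|\le(|\bar u|^2+g^2)^{1/2}+C\epsilon+O(a^{-1/4}).$$

Similarly, (4.14) and $|z\circ\Psi-z|\le|\xi|_{L^\infty}|\nabla z|$ give

$$|\tilde y-z|\le(|b-z|^2+r^2)^{1/2}+O(a^{-1/4})(1+|z|_{H^1}).$$

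A sufficiently large tame $a$ yields (4.5). With this choice $1/\delta=a^6$ is tame, and hence so is $\tilde y$. □

*Proof of Theorem 4.1.* On $[-2\epsilon,-\epsilon]$ extend $\tilde y$ by the field $v$ of Lemma 4.1. The interval $[-2\epsilon,0]$ contributes at most $C\epsilon$ to the cost. By (4.2) and (4.5), the interval $[0,T]$ contributes at most $J(\mathcal E)+C\epsilon$. Put $y^\epsilon(t)=\tilde y(t-2\epsilon)$ for $t\in[0,T]$. Since $z\in H^1(Q)^2$, the shift increases the cost by at most $C\epsilon$. □

## 5 Convergence analysis

### 5.1 Convergence to the global minimum

Let $\mathcal E$ be the final ensemble of Algorithm 3.1, and let $y^\epsilon$ be given by Theorem 4.1. Neither depends on $\nu$ or $\kappa$. Define the control

$$u^\epsilon=P\big(A[y^\epsilon]-\nu\Delta y^\epsilon\big).$$

**Theorem 5.1.** There is an absolute constant $m$ with the following property. Assume (A), let $x^0\in X$ be arbitrary, and let $0<\epsilon\le\epsilon_0$. Then Algorithm 3.1 stops after at most $C\epsilon^{-12}$ iterations. If $0<\nu\le\epsilon^m$ and $0\le\kappa\le\epsilon^m$, then $(y^\epsilon,u^\epsilon)$ is feasible for (1.1), and the following assertions hold.

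1. In case (S), and in case (N) with $\nu\le\epsilon^m\kappa$,
$$J_\kappa(y^\epsilon,u^\epsilon)\le J^*_{\nu,\kappa}+C\epsilon,\qquad|J(\mathcal E)-J^*_{\nu,\kappa}|\le C\epsilon .$$
2. In case (N), with no lower bound on $\kappa$, we have $J_\kappa(y^\epsilon,u^\epsilon)\le J_\kappa(y,u)+C\epsilon$ for every feasible pair with $\nu\int_Q|\nabla y|^2\le\epsilon^m$.

The constant $C$ depends only on $T,c,y_0,z$ and $J(x^0)$.

*Proof.* The iteration count is Lemma 3.2. Near the walls $y^\epsilon$ is a multiple of $y_0$, so it satisfies the boundary condition, and the pair is feasible. The norm of $y^\epsilon$ in $W^{1,\infty}(C^2)$ is tame. Hence the terms containing $\nu$ and $\kappa$ change the cost by at most a tame multiple of $\nu+\kappa$. For a large absolute $m\ge14$, Theorem 4.1 therefore gives

$$(5.1)\qquad J_\kappa(y^\epsilon,u^\epsilon)\le J(\mathcal E)+C\epsilon .$$

It remains to show that $J_\kappa(y,u)\ge J(\mathcal E)-C\epsilon$ for the competitors in question. This is clear if $J_\kappa(y,u)>\bar J$, so assume the contrary.

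In case (S), apply (3.3) to the pair $x'$ of Lemma 2.2(i).

In case (N) we have $\mathcal D\le C\epsilon^m$, either by hypothesis or because $\mathcal D\le2\bar J\nu/\kappa$. Lemma 2.2(ii) gives $|e(y,u)|_Z\le C\epsilon^7$, and (3.3) completes the proof. □

### 5.2 The inviscid limit and duality

The function $\Lambda\mapsto\inf_XL(\cdot,\Lambda)$ is concave. Wherever it is finite, it is the value of a convex quadratic program.

**Theorem 5.2.** Assume (A). Then there is no duality gap:

$$J^*=\sup_{\Lambda\in Z}\ \inf_{x\in X}L(x,\Lambda).$$

Let $\varsigma=\max(\nu,\kappa)$ in case (S). In case (N) let $\kappa>0$ and $\varsigma=\max(\kappa,\nu/\kappa)$. If $\varsigma\le\epsilon_0^m$, then

$$|J^*_{\nu,\kappa}-J^*|\le C\varsigma^{1/m}.$$

*Proof.* Run Algorithm 3.1 from $x^\circ$. The pair $(y^\epsilon,PA[y^\epsilon])$ is a zero of $e$. Hence (3.3) and Theorem 4.1 give $|J(\mathcal E)-J^*|\le C\epsilon$. The rate follows from Theorem 5.1 with $\epsilon=\varsigma^{1/m}$.

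For duality we use the S-lemma [17]. It states that if $q_0,q_1$ are quadratic functions on $\mathbb R^n$, $q_1$ is negative somewhere, and $q_0\ge0$ on $\{q_1\le0\}$, then $q_0+\theta q_1\ge0$ everywhere for some $\theta\ge0$.

Let $\Lambda$ be the final multiplier, and let $J_-=J(\mathcal E)-2\epsilon$. By (3.2), the lemma applies to $q_0=L(\cdot,\Lambda)-J_-$ and $q_1=J-\bar J$ on every finite-dimensional subspace containing $(z,0)$. The sets of admissible $\theta$ are compact and have the finite intersection property. So a single $\theta$ works on all of $X$. With $\gamma=1/(1+\theta)$ we obtain, for all $x\in X$,

$$L(x,\gamma\Lambda)=\gamma\big(L(x,\Lambda)+\theta J(x)\big)\ge\gamma(J_-+\theta\bar J)\ge J_-\ge J^*-C\epsilon .$$

Let $\epsilon\to0$. The reverse inequality was noted in Section 2.1. □

## 6 Scope of the results

No numerical tests are reported. As in [11], iterations are counted in function space; the cost of discretization and of the restoration step is not estimated. The exponent $m$ produced by the proof is very large, and the restored flow has extremely thin layers. Theorem 5.1 is therefore an asymptotic result, and no claim is made for moderate Reynolds numbers. The proof uses that the control is unconstrained and acts on all of $\Omega$.

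The test problem of [11] has no-slip walls and $\kappa=0$. For this case we have proved only assertion 2 of Theorem 5.1. If a family of flows beats the value $J^*$ by a fixed amount as $\nu\to0$, then its viscous dissipation must stay bounded away from zero. We do not know whether this can happen.
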